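\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Optimal prediction and PCA with doubly heteroscedastic noise of unknown covariance}
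\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the spiked model in which the noise has an unknown, unstructured covariance across coordinates and an unknown level in each observation. The dimension is proportional to the sample size and there are no samples of pure noise, so the noise cannot be whitened. For Gaussian signals of any fixed rank with delocalized principal components, we determine the exact asymptotic errors of optimal prediction, covariance estimation and principal component analysis. The lower bounds hold for every estimator, even one that is told all the parameters up to a common rotation. Provided the noise levels vary, a single polynomial-time procedure that is told only the rank attains all three bounds. A rank one signal can be partially recovered exactly when a product of two $\chi^2$ divergences exceeds one. The results are proved for a general class of variance component models.
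\end{abstract}

\section{Introduction}

A common way to remove colored noise from a low-rank matrix is to whiten the noise, shrink the singular values, and undo the whitening. Leeb and Romanov \cite{LR} found the optimal shrinkers for this scheme when the noise covariance is known or consistently estimable. They closed by asking whether whitening is the best transformation, noting that it is not when the noise level differs between observations. They also asked what happens when the noise covariance must be estimated.

This paper treats the two questions together. Our basic model is
\begin{align}
\label{basic}
Y_j=X_j+\ep_j\in\R^p,\qquad X_j\sim N(0,\Sigma_x),\qquad \ep_j\sim N(0,t_j\Sigma),\qquad 1\le j\le n,
\end{align}
where $\Sigma_x$ has fixed rank, $p/n\to\gamma$, and $\Sigma_x$, $\Sigma$ and $t_1,\dots,t_n$ are all unknown. No sparsity or known eigenbasis is assumed for $\Sigma$, and every observation contains signal.

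If the $t_j$ are equal, the signal covariance can be absorbed into $\Sigma$, and nothing distinguishes signal from noise. If they vary, the two are identifiable, although neither can be estimated consistently. We determine exactly how much of the signal can then be recovered, and how to recover it.

\subsection{Overview of results}

\subsubsection{The optimal errors}
We compute two matrices $B$ and $Q$, of size equal to the rank, which bound how much of the loadings and of the factor values any procedure can capture. They give lower bounds for prediction and covariance estimation (Theorem \ref{thm-lower}). The bounds are specific to the instance. They apply to all orthogonally equivariant estimators, including every combination of sample weighting, estimated whitening and shrinkage that treats all bases of $\R^p$ alike.

\subsubsection{Attaining them from one data matrix}
Algorithm \ref{alg-main} attains the bounds (Theorem \ref{thm-upper}). It finds a small subspace from the extreme eigenvectors of certain operators built from the data, and applies an estimated Wiener filter inside that subspace. We need neither the weighted orthogonality condition of \cite{LR} nor distinct spikes.

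\subsubsection{Subspace estimation and PCA}
The same procedure minimizes all principal angles simultaneously (Theorem \ref{thm-pca}). For rank one in model \eqref{basic}, a nonzero correlation with the principal component is attainable if and only if
\begin{align*}
\chi^2(\nu\,\|\,\mu)\cdot\frac{\Var(1/t)}{(\E[1/t])^2}>1.
\end{align*}
Here $\mu$ is the limiting spectrum of the Gram matrix of the normalized observations, $\nu$ is the spectral measure of the factor values with respect to that matrix, and $t$ follows the limiting law of the $t_j$. The second factor is the $\chi^2$ divergence of the signal-to-noise profile from a flat one.

\subsection{Related work}

\subsubsection{Known noise covariance}
Hong, Yang, Fessler and Balzano \cite{HYFB} found the optimal sample weights for \eqref{basic} when $\Sigma=I$. Zhang and Mondelli \cite{ZM} obtained information-theoretic limits for a rank one Gaussian signal in doubly heteroscedastic noise with both covariances known, and showed that whitening is suboptimal there.

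\subsubsection{Unknown noise covariance}
The methods of \cite{Nad,SW} optimize the singular values but keep the singular vectors of the data. Diagonal rescalings can be learned when the noise entries are independent \cite{LK}. Given more than $p$ samples of pure noise, one can whiten by their sample covariance. The resulting threshold was found by Nadakuditi and Silverstein \cite{NS}, and the optimal shrinker by Gavish, Leeb and Romanov \cite{GLR}. Fan, Sun and Wang \cite{FSW} describe the principal components of classical variance component estimators. These works analyze particular families of estimators, whereas we optimize over all of them. The equivariant benchmark is familiar from covariance shrinkage \cite{LP}.

\subsubsection{Rotationally invariant noise}
For rank one signals in rotationally invariant noise with a known law, the value of a nonlinear spectral transformation was shown in \cite{BCMS}. The spectral measure of the signal is used to design message passing algorithms in \cite{DLM,CLM}, and \cite{Chen} derives matching replica predictions. Our equations \eqref{fixed} have the form of the state evolution of those algorithms, though our proofs use neither message passing nor replicas. The picture of a posterior that condenses on the lowest modes of a quadratic form goes back to the spherical model \cite{BK}. The free product computations follow the approach of Lehner \cite{Leh1,Leh2}.

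\subsection{Outline of the paper}
Section \ref{sec-prelim} sets up the model. Section \ref{sec-theory} states the lower bounds, Section \ref{sec-alg} gives the optimal procedure, and Section \ref{sec-pca} treats PCA. Section \ref{sec-end} discusses limitations. All proofs are in the appendices.

\section{Preliminaries}
\label{sec-prelim}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order, and $\Pi_\A$ for the orthogonal projection onto $\A$.

\subsection{The observation model}

We work with a generalization of \eqref{basic}. Let $Y_j=X_j+\ep_j$, where
\begin{align}
\label{model}
X_j=\sqrt{t_j}\,Lz_j,\qquad z_j\sim N(0,\Psi(s_j)),\qquad \ep_j\sim N(0,t_j\Sigma),\qquad \Psi(s)=\sum_{a=1}^d s^{(a)}\Psi_a,
\end{align}
and all the $z_j$ and $\ep_j$ are independent. The loadings $L\in\R^{p\times r}$, the symmetric $r$-by-$r$ matrices $\Psi_a$, the matrix $\Sigma$ and the levels $t_j$ are unknown. The rank $r$ is known. For the design vectors $s_j\in\R^d$ we require estimates $\hat s_j$, depending on the data only through $Y_j$, with $\max_j|\hat s_j-s_j|=O_P(n^{-1/3})$.

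\subsubsection{The asymptotic assumptions}
\begin{enumerate}
\item $p/n\to\gamma\in(0,\infty)$, while $r$, $d$ and the $\Psi_a$ are fixed.
\item The $t_j$ and the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, with the normalization $\tr\Sigma=p$. The $s_j$ lie in a fixed compact convex set on which $\Psi\succeq0$.
\item The spectral distribution of $\Sigma$ converges to $\pi$, and the empirical law of $(s_j,t_j)$ converges to $\sigma$. There is a matrix-valued measure $\rho$ with $L^\top f(\Sigma)L\to\int f\,d\rho$ for continuous $f$, and $\Theta=\lim L^\top L$ is nonsingular. We normalize $\int\Psi\,d\sigma=I_r$.
\item \label{as-het} \emph{Heterogeneity.} The covariance matrix of $s$ under $\sigma$ is nonsingular.
\item \label{as-deloc} \emph{Delocalization.} For some orthonormal eigenbasis $e_1,\dots,e_p$ of $\Sigma$,
\begin{align*}
\lim_{\ep\to0}\ \limsup_{p\to\infty}\ \max_{|I|\le\ep p}\ \sum_{i\in I}|L^\top e_i|^2=0.
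\end{align*}
\end{enumerate}
These are in force throughout. Assumption \ref{as-deloc} is weaker than the incoherence condition $|u_{jk}|\le C/\sqrt p$ in the minimax analysis of \cite{LR}.

\subsubsection{Examples}
Model \eqref{basic} is the case $d=1$, $s_j=1/t_j$, with $\hat s_j=p/|Y_j|^2$. Assumption \ref{as-het} then says that the limiting law of the $t_j$ is not a point mass.

If the noise is iid and $\E X_iX_j^\top=D_{ij}\Sigma_x$ for a known matrix $D$, then rotating the samples to an eigenbasis of $D$ gives \eqref{model}, with the eigenvalues of $D$ as the $s_j$. This covers random effects with a kinship matrix, and time series with a known factor autocorrelation. Pure noise samples are permitted ($s_j=0$) but are never required.

\subsection{The prediction and estimation problems}

We wish to predict $X=[X_1,\dots,X_n]/\sqrt n$ and to estimate $\Sigma_x=n^{-1}\sum_j\E X_jX_j^\top$, both in squared Frobenius loss. We also wish to estimate the column space $\U$ of $L$.

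Lower bounds are stated in the \emph{rotated model}, where $(L,\Sigma)$ is replaced by $(OL,O\Sigma O^\top)$ for an unobserved Haar orthogonal matrix $O$. An estimator may be randomized and may use every parameter other than $O$. We call such quantities \emph{observable}. The loss of an orthogonally equivariant estimator has the same law for every $O$, so for these estimators the bounds hold at each fixed $(L,\Sigma)$. For arbitrary estimators they are minimax bounds over the rotations of the given instance.

\subsection{Review of random matrix theory}
\label{sec-review}

Let $\mu$ be the probability measure whose Stieltjes transform $m(z)$ is the solution in the upper half-plane of
\begin{align}
\label{mp}
z=-\frac1m+\gamma\int\frac{x\,d\pi(x)}{1+xm}.
\end{align}
We use three known results.

\begin{enumerate}
\item[(R1)] Let $G$ have $p$ rows, $n+O(1)$ columns and iid $N(0,1/n)$ entries. The spectral distribution of $G^\top\Sigma G$ converges to $\mu$. For $S_0=\Sigma^{1/2}GG^\top\Sigma^{1/2}$, $\operatorname{Im}z>0$, and deterministic $E$ of bounded nuclear norm, $\tr E[(S_0-z)^{-1}+z^{-1}(I+m\Sigma)^{-1}]\to0$ almost surely \cite{BMP,RM}.
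\item[(R2)] Two bounded families of symmetric matrices with limiting joint distributions become asymptotically free when one is conjugated by an independent Haar orthogonal matrix \cite{CS}.
\item[(R3)] The norm of any polynomial in independent normalized GOE matrices converges almost surely to its norm in free semicircular variables \cite{Sch}. As usual, this extends to continuous functions and to matrix coefficients of fixed size.
\end{enumerate}

\section{Asymptotic theory}
\label{sec-theory}

Let $Z$ be the $p$-by-$n$ matrix with columns $Z_j=Y_j/\sqrt{nt_j}$, and let $V$ be the $n$-by-$r$ matrix with rows $z_j^\top/\sqrt n$. Then $Z=LV^\top+\Sigma^{1/2}G$ and $V^\top V\to I$. Put $K=Z^\top Z$. For a positive matrix measure $\omega$ and a matrix function $f$, write $\|f\|_\omega^2=\tr\int f^\top d\omega\,f$.

\begin{prop}
\label{prop-measures}
There are $r$-by-$r$ matrix measures $\nu\succeq0$ and $\kappa$ with Stieltjes transforms
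\begin{align}
\label{mnu}
m_\nu(z)=\Big(\frac{I}{m(z)}+\int\frac{d\rho(x)}{1+xm(z)}\Big)^{-1},\qquad m_\kappa(z)=I-\frac{m_\nu(z)}{m(z)}.
\end{align}
For continuous $f$, we have $V^\top f(K)V\to\int f\,d\nu$ and $V^\top f(K)Z^\top L\to\int f\,d\kappa$ in probability. Moreover $\nu\succeq c\mu I$ for some $c>0$, and $d\kappa(\lambda)=\lambda\,d\nu(\lambda)\,w(\lambda)$ for a function $w$ with $\|w\|_{\lambda\nu}<\infty$.
\end{prop}

Let $\Phi$ be the density with respect to $\mu$ of the absolutely continuous part of $\nu$. Outlying eigenvalues of $K$ contribute to the singular part. For $S\succeq0$ define
\begin{align*}
F_1(S)=\Big(\int(\Phi^{-1}+S)^{-1}d\mu\Big)^{-1}-S-I,\qquad
F_2(S)=\Big(\int(\Psi^{-1}+S)^{-1}d\sigma\Big)^{-1}-S-I,
\end{align*}
where $(\Psi^{-1}+S)^{-1}$ means $\Psi(I+S\Psi)^{-1}$.

\begin{prop}
\label{prop-fixed}
The equations
\begin{align}
\label{fixed}
\Lambda=F_1(\Omega),\qquad \Omega=F_2(\Lambda)
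\end{align}
have a largest positive semidefinite solution $(\Omega,\Lambda)$. It is obtained by iterating them from $\Lambda=\int\Phi^{-1}d\mu-I$.
\end{prop}

With this solution, put $d\hat\nu=d\nu-(\Phi^{-1}+\Omega)^{-1}d\mu$, so that $0\preceq\hat\nu\preceq\nu$, and define
\begin{align}
\label{BQ}
B=\int\lambda\,w^\top d\hat\nu\,w,\qquad
\Gamma=\int t\,\Psi\,d\sigma,\qquad
Q=\Gamma-\int t\,(\Psi^{-1}+\Lambda)^{-1}d\sigma.
\end{align}

\begin{thm}
\label{thm-lower}
The following hold in the rotated model.
\begin{enumerate}
\item Let $\A\subset\R^p$ and $\B\subset\R^n$ be observable subspaces of bounded dimension, and let $V_t=\diag(\sqrt{t_j})V$, so that $X=LV_t^\top$. Then
\begin{align*}
L^\top\Pi_\A L\preceq B+o_P(1),\qquad V_t^\top\Pi_\B V_t\preceq Q+o_P(1).
\end{align*}
\item All observable $\hat X$ and $\hat\Sigma_x$ satisfy
\begin{align}
|\hat X-X|^2&\ge\tr(\Theta\Gamma)-\tr(BQ)-o_P(1),\label{amse}\\
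|\hat\Sigma_x-\Sigma_x|^2&\ge\tr[(\Theta\Gamma)^2]-\tr[(B\Gamma)^2]-o_P(1).\label{covloss}
\end{align}
\end{enumerate}
\end{thm}

The proofs are in Appendix \ref{app-lower}. The posterior of $V$ involves an integral over the orthogonal group whose exponent has full rank. We do not evaluate it. Instead, integration by parts on the group shows that, in the identities we need, the posterior behaves like a Gaussian with precision
\begin{align}
\label{heur}
n\big(\Phi^{-1}(K)+\Psi^{-1}-I\big),
\end{align}
acting on $n$-by-$r$ matrices. The component of $V$ near the kernel of this operator can be recovered. The rest fluctuates under the posterior, and its size is computed by free probability.

\section{Optimal prediction and covariance estimation}
\label{sec-alg}

We first make the notation in \eqref{heur} precise. If $K=\sum_i\lambda_ik_ik_i^\top$ and $h$ is a matrix-valued function, put $h(K)x=\sum_ik_ik_i^\top x\,h(\lambda_i)$ for a matrix $x$ with $n$ rows. If $g$ is a matrix-valued function of $(s,t)$, let $g(D)$ multiply the $j$th row of $x$ on the right by $g(s_j,t_j)$. For symmetric $h$ and $g$ these are symmetric operators.

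Since $\Phi$ and $\Psi$ are unknown, Algorithm \ref{alg-sub} tries a slowly growing list of operators of the form \eqref{heur} and keeps the lowest eigenvectors of all of them. Algorithm \ref{alg-main} then fits the model in the resulting subspace by least squares.

\begin{algorithm}[ht]
\caption{The search subspace}
\label{alg-sub}
\begin{enumerate}
\item \textbf{Input}: a matrix $Z$, design vectors $s_j$, the rank $r$, an integer $J$. Put $K=Z^\top Z$ and $D_a=\diag(s_j^{(a)})$.
\item For every $r'\le r$, list all pairs $h(\lambda),g(s)$ of symmetric $r'$-by-$r'$ polynomial matrices of degree at most $J$ with coefficients in $J^{-1}\mathbb Z\cap[-J,J]$.
\item For each pair, compute the $2r^2$ lowest eigenvectors of $h(K)+g(D)$. Each is a matrix with $r'$ columns.
\item \textbf{Output}: the span of the vectors $ZWb$, where $b$ is any of these columns and $W$ is any product of at most $J$ factors from $K,D_1,\dots,D_d$.
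\end{enumerate}
\end{algorithm}

We take the largest $J$ for which step 4 lists at most $\log n$ vectors. Thus $J\to\infty$.

\begin{algorithm}[ht]
\caption{Prediction and covariance estimation with unknown noise}
\label{alg-main}
\begin{enumerate}
\item \textbf{Input}: $Y_1,\dots,Y_n$; $\hat s_1,\dots,\hat s_n$; the rank $r$.
\item Put $\hat t_j=|Y_j|^2/p$ and $\tilde Y_j=Y_j/\hat t_j^{1/2}$. Draw a uniformly random set $\mathcal I$ of $\lceil\sqrt n\rceil$ indices.
\item For $j=0$ and for each $j\notin\mathcal I$:
\begin{enumerate}
\item Run Algorithm \ref{alg-sub} on the columns $\tilde Y_i/\sqrt n$ and designs $\hat s_i$, $i\notin\mathcal I\cup\{j\}$. Let $\Pi_j$ be the projection onto its output.
\item Regress $\Pi_j\tilde Y_i\tilde Y_i^\top\Pi_j$ on $(1,\hat s_i)$, $i\in\mathcal I$. Call the intercept $\hat N_j$ and the linear part $\hat C_j(s)$.
\end{enumerate}
\item \textbf{Output}: $\hat X_j=\hat C_j(\hat s_j)\big(\hat C_j(\hat s_j)+\hat N_j\big)^{+}Y_j$ for $j\notin\mathcal I$, and $\hat X_j=0$ for $j\in\mathcal I$; $\ \hat\Sigma_x=n^{-1}\sum_j\hat t_j\hat C_0(\hat s_j)$.
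\end{enumerate}
\end{algorithm}

The procedure is orthogonally equivariant. Its cost is dominated by $O(n\log n)$ eigendecompositions of size $O(n)$.

\begin{thm}
\label{thm-upper}
The outputs of Algorithm \ref{alg-main}, with $\hat X=[\hat X_1,\dots,\hat X_n]/\sqrt n$, satisfy
\begin{align*}
|\hat X-X|^2\to\tr(\Theta\Gamma)-\tr(BQ),\qquad
|\hat\Sigma_x-\Sigma_x|^2\to\tr[(\Theta\Gamma)^2]-\tr[(B\Gamma)^2]
\end{align*}
in probability.
\end{thm}

The proof is in Appendix \ref{app-upper}.

\begin{rmk}
Apart from $\hat s_j$, the filter applied to $Y_j$ is computed without $Y_j$. An out-of-sample linear filter therefore matches the best nonlinear in-sample predictor. The equality of in-sample and out-of-sample errors was shown for shrinkage predictors in \cite{DLS,LR}.
\end{rmk}

\section{Subspace estimation and PCA}
\label{sec-pca}

\begin{thm}
\label{thm-pca}
Let $c_1^2\ge\dots\ge c_r^2$ be the eigenvalues of $\Theta^{-1}B$. In the rotated model, for any observable $r$-dimensional subspace $\hat\U$, the $k$th largest squared cosine of the principal angles between $\hat\U$ and $\U$ is at most $c_k^2+o_P(1)$. The span of the top $r$ eigenvectors of $\hat\Sigma_x$ from Algorithm \ref{alg-main} attains these bounds for all $k$.
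\end{thm}

For $r=1$, let $\chi^2(\nu\|\mu)=\int(\Phi-1)^2d\mu$ if $\nu\ll\mu$, and $\chi^2(\nu\|\mu)=\infty$ otherwise.

\begin{cor}
\label{cor-threshold}
Let $r=1$. If $\chi^2(\nu\|\mu)\Var_\sigma(\Psi)>1$, then $B>0$ and $Q>0$. Otherwise $B=Q=0$. With $\Theta^{\mathrm w}=\lim L^\top\Sigma^{-1}L$, we have
\begin{align}
\label{chibounds}
\chi^2(\nu\|\mu)\ge\frac{\Theta^2}{\gamma\int x^2d\pi},
\qquad\text{and, if }\gamma<1,\qquad
\chi^2(\nu\|\mu)\ge\frac{1-\gamma}{\gamma}\Big(\frac{\Theta^{\mathrm w}}{1+\Theta^{\mathrm w}}\Big)^2.
\end{align}
\end{cor}

Both proofs are in Appendix \ref{app-pca}.

\begin{rmk}
In model \eqref{basic} with $\Sigma_x=\ell uu^\top$ and $|u|=1$, the first bound shows that $\ell^2\Var(1/t)>\gamma\int x^2d\pi$ suffices for recovery. Whitening by the true $\Sigma$ and $t_j$, followed by PCA, requires $\ell\,\tau\,\E[1/t]>\sqrt\gamma$, where $\tau=\lim u^\top\Sigma^{-1}u$ \cite{LR}. Hence if $\Var(1/t)/(\E[1/t])^2>\tau^2\int x^2d\pi$, there is a range of $\ell$ in which exact whitening recovers nothing and Algorithm \ref{alg-main} succeeds. The second bound depends on $\Sigma$ only through the whitened signal strength, however badly conditioned $\Sigma$ is.
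\end{rmk}

\begin{rmk}
Two known thresholds provide checks. If $\Sigma=I$, then $\Phi^{-1}(\lambda)=1+\Theta-\Theta\lambda/(\gamma+\Theta)$, and $\chi^2(\nu\|\mu)=\Theta^2/(\gamma-\Theta^2)$ for $\Theta^2<\gamma$. The criterion becomes $\ell^2\E[t^{-2}]>\gamma$, the threshold of optimally weighted PCA \cite{HYFB}. If the $s_j$ take only the values $0$ and $1$, with more than $p$ zeros, then substituting the second bound of \eqref{chibounds} for $\chi^2(\nu\|\mu)$ gives the threshold of \cite{NS}.
\end{rmk}

\section{Conclusions and future work}
\label{sec-end}

Variation of the signal-to-noise ratio across observations is enough to denoise optimally against an unknown noise covariance. Knowing the spectrum of that covariance, and the position of the signal relative to it, gives no asymptotic advantage.

The results are first-order limits for Gaussian data of fixed rank, and we prove no rate of convergence. The enumeration in Algorithm \ref{alg-sub} runs in polynomial time but is not intended for practical use. A method that learns $h$ and $g$ iteratively would be valuable. It is also open whether Assumption \ref{as-deloc} can be dropped, and whether efficient adaptation remains possible when the rank grows.

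\appendix

\section{Proofs from Section \ref{sec-theory}}
\label{app-lower}

We work in the rotated model and absorb $O$ into $L$ and $\Sigma$. Laws of rotation-invariant quantities may be computed with $O$ fixed, and independence statements are conditional on $O$. Put
\begin{align*}
A=\Sigma^{-1},\qquad \xi=V-(Z-LV^\top)^\top AL.
\end{align*}
For a constant $C_0$, the event that $\|K\|>C_0$ or $\|V^\top V-I\|>1/2$ has exponentially small probability, and we ignore it. Functions of $K$ are thus functions on $[0,C_0]$.

Let $V_0=V(V^\top V)^{-1/2}$, $y=ZV_0$ and $S_0=ZZ^\top-yy^\top$. Then $y=L(V^\top V)^{1/2}+\Sigma^{1/2}GV_0$, and $S_0$ is a matrix as in (R1), independent of $(V,y)$.

\subsection{Proof of Proposition \ref{prop-measures}}

With $R_0=(S_0-z)^{-1}$, the Woodbury identity gives
\begin{align*}
V_0^\top(K-z)^{-1}V_0=-z^{-1}(I+y^\top R_0y)^{-1},\qquad
V_0^\top(K-z)^{-1}Z^\top=(I+y^\top R_0y)^{-1}y^\top R_0.
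\end{align*}
By (R1) and \eqref{mp}, $n^{-1}\tr\Sigma R_0\to-1-1/(zm)$. Concentration of Gaussian quadratic forms then gives
\begin{align*}
I+y^\top R_0y\to-z^{-1}m_\nu^{-1},\qquad y^\top R_0f(\Sigma)L\to-z^{-1}\int\frac{f(x)\,d\rho(x)}{1+xm}.
\end{align*}
Taking $f=1$ and $f=1/x$, we see that $V^\top(K-z)^{-1}$ applied to $V$, $Z^\top L$ and $\xi$ converges to $m_\nu$, $I-m_\nu/m$ and $mI$, respectively. The corresponding measures have bounded support and variation, so they converge weakly. In particular,
\begin{align}
\label{xi}
V^\top f(K)\xi\to\Big(\int f\,d\mu\Big)I.
\end{align}
For continuous matrix-valued $f$, we have $|\tr\int f^\top d\kappa|=\lim|\langle Zf(K)V,L\rangle|\le C\|f\|_{\lambda\nu}$. The Riesz representation theorem gives $w$.

Finally, let $v\in\mathbb C^r$ and $v'=m_\nu v$. By \eqref{mnu} and Cauchy--Schwarz,
\begin{align*}
v^*(\operatorname{Im}m_\nu)v=\operatorname{Im}m\,\Big(\frac{|v'|^2}{|m|^2}+\int\frac{x\,v'^*d\rho(x)v'}{|1+xm|^2}\Big)\ge\frac{|v|^2\operatorname{Im}m}{1+\|\int x^{-1}d\rho\|}.
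\end{align*}
Stieltjes inversion gives $\nu\succeq c\mu I$. \qed

\medskip
Let $h_*$ equal $\Phi^{-1}$, except on a $\mu$-null set carrying the singular part of $\nu$, where $h_*=0$. It is bounded, and $d\nu\,h_*=I\,d\mu$. From $V^\top KV\to\Theta+\gamma I\int x\,d\pi$ we also have
\begin{align}
\label{moment}
\int\lambda\,d(\nu-\mu I)=\Theta.
\end{align}

\subsection{Proof of Proposition \ref{prop-fixed}}

Expanding the squares shows that, for $S\succeq0$ and $v\in\R^r$,
\begin{align}
\label{var}
v^\top F_1(S)v=v^\top\Big(I-\int\Phi\,d\mu\Big)v+\min_{\int u\,d\mu=v}\int\big[(u-\Phi v)^\top\Phi^{-1}(u-\Phi v)+(u-v)^\top S(u-v)\big]d\mu.
\end{align}
The minimizer is $u=T^{-1}(\int T^{-1}d\mu)^{-1}v$, where $T=\Phi^{-1}+S$. The same formula holds for $F_2$ with $(\Psi,\sigma)$ in place of $(\Phi,\mu)$, with $u$ restricted to the range of $\Psi$. Hence $F_1$ and $F_2$ are nonnegative, increasing and concave. They are continuous by dominated convergence. The choice $u=v$ gives $F_1\preceq\int\Phi^{-1}d\mu-I$. The stated iteration therefore decreases, dominates every solution, and converges to a solution. \qed

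\begin{lem}
\label{lem-fixed}
The matrices $\Omega$ and $\Lambda$ have the same range $R$. Both $\nu$ and $\Psi$ are block diagonal with respect to $R\oplus R^\perp$, and $\hat\nu$ vanishes on $R^\perp$. For $0<a<1$, we have $F_1(a\Omega)\succ a\Lambda$ and $F_2(a\Lambda)\succeq a\Omega$ on $R$.
\end{lem}

\begin{proof}
If $\Omega v=0$, then \eqref{var} for $F_2$ gives $\Lambda(\Psi(s)-I)v=0$ almost everywhere. By Assumption \ref{as-het}, $\Lambda v=0$ and $\Lambda\Psi_av=0$ for all $a$.

If $\Lambda v=0$, then \eqref{var} shows that the singular part of $\nu$ annihilates $v$ and that $\Omega(\Phi-I)v=0$ almost everywhere. By \eqref{moment}, $\Omega\Theta v=0$.

Thus $\ker\Omega\subset\ker\Lambda$ and $\Theta\ker\Lambda\subset\ker\Omega$. Since $\Theta$ is invertible, the kernels coincide. The relations just found show that this kernel is invariant under $\Psi$ and $\nu$, and that $\hat\nu$ vanishes on it.

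The inequality for $F_2$ follows from concavity. For nonzero $v\in R$, the function $a\mapsto v^\top(F_1(a\Omega)-a\Lambda)v$ is concave and analytic on $(0,\infty)$. It is nonnegative at $0$, vanishes at $1$, and tends to $-\infty$. A zero in $(0,1)$ would force it to vanish on $[0,1]$, hence everywhere, which is impossible.
\end{proof}

\subsection{The loadings given the factor values}

The next lemma says that even an observer who knows $V$ can see the loadings only through the vectors $ZK^iV$. It is the only place where Assumption \ref{as-deloc} is used.

\begin{lem}
\label{lem-key}
Let $a\in\R^p$ be a function of $(Z,V)$ and independent randomness, with $|a|\le1$. If $a^\top ZK^iV\to0$ in probability for every $i\ge0$, then $a^\top L\to0$ and $a^\top AL\to0$ in probability.
\end{lem}

\begin{proof}
Let $\zeta$ be a column of $L$ or $AL$. Since $S_0=ZZ^\top-yy^\top$, the hypothesis gives $a^\top S_0^iy\to0$ for all $i$. Hence $a^\top f(S_0)y\to0$ for continuous $f$.

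\emph{Step 1: delocalization.} In the basis of Assumption \ref{as-deloc}, write $\zeta=\zeta'+\zeta''$, where $\|\zeta'\|_\infty\le T/\sqrt p$ and $\limsup|\zeta''|\to0$ as $T\to\infty$. Conjugation by diagonal sign matrices fixes $A$ and the law of $S_0$. In rotation-invariant functions of $(S_0,A,\zeta')$, we may therefore give the coordinates of $\zeta'$ independent random signs. In particular $\E\langle e,\zeta'\rangle^4\le3T^4/p^2$ for each eigenvector $e$ of $S_0$, with bases of multiple eigenspaces chosen uniformly. This has two consequences.
\begin{enumerate}
\item[(a)] If $P$ is a spectral projection of $S_0$ of rank at most $\ep n$, however chosen, then $\E|P\zeta|^2\le CT^2\sqrt\ep+2|\zeta''|^2$.
\item[(b)] If $N$ is an equivariant matrix function of $(S_0,A)$ of bounded norm, then $\E|N\zeta|^2\le2T^2\E|N|^2/p+C|\zeta''|^2$.
\end{enumerate}
Bounds of the same kind hold for the columns of $y$, whose noise part is Gaussian with covariance $O(1/n)$ and independent of $S_0$.

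\emph{Step 2: choice of scale.} For dyadic $\delta$, divide the line into the cells $b$ of a grid $x_0+\delta\mathbb Z$. Choose $x_0$ so that no grid point, at any dyadic scale, is zero or an atom of $\mu$. Let $P_b$ be the spectral projections of $S_0$ onto the cells, and put
\begin{align*}
N_\delta=\delta^{-1}\sum_bP_b[A,S_0]P_b,\qquad\|N_\delta\|\le\|A\|.
\end{align*}
In an eigenbasis of $S_0$, the $(i,k)$ entry of $N_\delta$ is at most $|A_{ik}|\,|\lambda_i-\lambda_k|/\delta$ in absolute value, and vanishes if $|\lambda_i-\lambda_k|>\delta$. Summing a geometric series gives $\sum_\delta|N_\delta|^2\le\frac43|A|^2$. So for every $l$ there is a deterministic $\delta\in\{2^{-1},\dots,2^{-l}\}$ with $\E|N_\delta|^2\le Cn/l$. We use this $\delta$.

\emph{Step 3: decomposition.} Call $b$ good if $\rank P_b\ge\ep\delta n$. The other cells have total rank at most $C\ep n$. For good $b$, let $E_b$ be the orthogonal complement of the columns of $P_by$ in the range of $P_b$, and let $n_b=\dim E_b$. Write $P_b\zeta=P_by\,c_b+u_b$ with $u_b\in E_b$, and let $a_b=\Pi_{E_b}a$. Then
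\begin{align}
\label{decomp}
a^\top\zeta=\sum_{b\text{ not good}}a^\top P_b\zeta+\sum_{b\text{ good}}a^\top P_by\,c_b+\varphi,\qquad\varphi=\sum_{b\text{ good}}\langle a_b,u_b\rangle.
\end{align}
Projecting $P_by$ orthogonally to the columns of $P_bL$ leaves a centered Gaussian matrix. Hence, with probability tending to one,
\begin{align}
\label{gram}
y^\top P_by\succeq c\,n^{-1}(\rank P_b)I\quad\text{for all good }b,
\end{align}
where $c$ does not depend on $\ep$ or $\delta$. Thus the $c_b$ are bounded in probability. By (a), we may approximate indicators of cells by continuous functions, so $a^\top P_by\to0$. The second sum in \eqref{decomp} therefore tends to zero. The first is small for small $\ep$, by (a).

\emph{Step 4: integration by parts.} Given $(Z,V)$, the density of $O$ with respect to Haar measure is proportional to
\begin{align*}
\exp\Big(-\frac n2\tr AS_0-\frac n2\tr(y-L')^\top A(y-L')\Big),\qquad L'=L(V^\top V)^{1/2}.
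\end{align*}
Take an orthonormal basis $(e_i)$ of $E_b$, and let $\partial_{ik}$ be the derivative along $O\mapsto\exp(\tau(e_ie_k^\top-e_ke_i^\top))O$. These rotations fix $y$, so they do not change the second term in the exponent. The derivative of the log-density is therefore $n\,e_i^\top[A,S_0]e_k$.

In this basis put $\psi_{ik}=(a_b)_i(u_b)_k-(a_b)_k(u_b)_i$. The rotations act on $u_b$, while $a_b$ is fixed, so
\begin{align*}
\partial_{ik}\varphi=\psi_{ik},\qquad\sum_{i<k}\partial_{ik}\psi_{ik}=-(n_b-1)\langle a_b,u_b\rangle,\qquad\sum_{i<k}\psi_{ik}^2\le|a_b|^2|u_b|^2.
\end{align*}
Integrate $\partial_{ik}(\varphi\psi_{ik})/(n_b-1)$ by parts, and sum over $i<k$ and good $b$. This gives
\begin{align*}
\E\varphi^2=\E\Big[\varphi\sum_{b\text{ good}}\frac{n}{n_b-1}\,a_b^\top[A,S_0]u_b\Big]+o(1).
\end{align*}
Since $n/(n_b-1)\le2/(\ep\delta)$, we obtain $\|\varphi\|_{L^2}\le(2/\ep)\|N_\delta u\|_{L^2}+o(1)$, where $u=\sum u_b$.

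For $\theta>0$, let $P$ be the sum of the good $P_b$ with $|c_b|>\theta$. By \eqref{gram}, $\rank P\le Cn/\theta^2$. Also
\begin{align*}
|N_\delta u|^2\le2|N_\delta\zeta|^2+2\theta^2|N_\delta y|^2+\|A\|^2|P\zeta|^2.
\end{align*}
By (a) and (b), the expectation tends to zero as $n\to\infty$, then $l\to\infty$, then $\theta\to\infty$. Letting $\ep\to0$ in \eqref{decomp} completes the proof.
\end{proof}

\begin{cor}
\label{cor-key}
Let $f$ and $h$ be continuous matrix functions. Let $a\in\R^p$ and $u\in\R^n$ be functions of $(Z,V)$ and independent randomness, of norm at most one. Then
\begin{align*}
|a^\top(L-Zf(K)V)|\le\|f-w\|_{\lambda\nu}+o_P(1),\qquad|u^\top(\xi-h(K)V)|\le\|h-h_*\|_\nu+o_P(1).
\end{align*}
\end{cor}

\begin{proof}
Take an orthonormal basis $(\phi_i)$ of vector-valued $L^2(\lambda\nu)$ consisting of polynomials. The vectors $e_i=Z\phi_i(K)V$ are asymptotically orthonormal. Put $P=\sum_{i\le k_n}e_ie_i^\top$, where $k_n\to\infty$ slowly enough. By Proposition \ref{prop-measures}, $(I-P)ZK^iV\to0$ for each $i$, and $|PL-Zf(K)V|\to\|w-f\|_{\lambda\nu}$. Lemma \ref{lem-key} applied to $(I-P)a$ gives $a^\top(I-P)L\to0$. This proves the first bound.

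If $u^\top K^iV\to0$ for all $i$, then Lemma \ref{lem-key} applied to $Zu$ gives
\begin{align*}
u^\top\xi=u^\top V(I+L^\top AL)-(Zu)^\top AL\to0.
\end{align*}
The second bound now follows by the same argument in $L^2(\nu)$, using \eqref{xi} and $d\nu\,h_*=I\,d\mu$.
\end{proof}

\subsection{An equipartition identity}

From now on $h$ is a symmetric polynomial matrix with $0\preceq h\preceq CI$ on $[0,C_0]$. For a fixed $C$, such functions approximate $h_*$ arbitrarily well in $L^2(\mu+\tr\nu)$, and $h\to h_*$ refers to this limit. For $\ep>0$ put
\begin{align}
\label{H}
g=(\Psi+\ep I)^{-1},\qquad\bH=h(K)+g(D)-I\succeq-I.
\end{align}

\begin{lem}
\label{lem-equi}
For every observable operator $\bB$ on $\R^{n\times r}$ with $\|\bB\|+\|\bH\bB\|\le1$,
\begin{align*}
\big\|\langle\bH V,\bB V\rangle-n^{-1}\tr\bB\big\|_{L^2}\le C(\ep+\|h-h_*\|_\nu)+o(1).
\end{align*}
\end{lem}

\begin{proof}
Abbreviate $\Psi(D)$ and $g(D)$ to $\Psi$ and $g$. Given $(Z,O)$, the matrix $V$ is Gaussian on the range of $\Psi$. The gradient of its log-density is the projection onto that range of $-n(\Psi^+V+\xi-V)$. For a polynomial $\varphi$ in $V$, integration by parts along the vector field $\Psi g\bB V$ gives
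\begin{align*}
\E\big[\varphi\,\langle gV+g\Psi(\xi-V),\bB V\rangle\big]=n^{-1}\E\big[\varphi\tr(\Psi g\bB)+\langle\nabla\varphi,\Psi g\bB V\rangle\big].
\end{align*}
We have $\Psi g=I-\ep g$ and $\|g\bB\|\le\|\bH\bB\|+C\|\bB\|\le C$. So replacing $\Psi g$ by $I$ in the terms multiplied by $\varphi$ costs at most $C\ep\|\varphi\|_{L^2}$. By Corollary \ref{cor-key}, applied to the columns of $\bB V$, replacing $\xi$ by $h(K)V$ costs at most $(C\|h-h_*\|_\nu+o(1))\|\varphi\|_{L^2}$. Now take $\varphi=\langle\bH V,\bB V\rangle-n^{-1}\tr\bB$, for which the gradient term is $O(1/n)$.
\end{proof}

\subsection{Free sums}

Let $\cH$ be the free product of $L^2(\mu)$ and $L^2(\sigma)$, tensored with $\R^r$. It is spanned by the vacuum and by alternating words in centered functions of type 1 (functions of $\lambda$) and type 2 (functions of $(s,t)$). Matrix functions of either type act on it from the left. Let $\cH_1=L^2(\mu)\otimes\R^r$ and $\cH_2=L^2(\sigma)\otimes\R^r$. Let $\tau$ be the vacuum state tensored with the matrix trace. Integrals of functions of type 1 and 2 are taken against $\mu$ and $\sigma$, respectively.

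\begin{lem}
\label{lem-free}
Let $T_1,T_2$ be bounded, uniformly positive definite functions of types 1 and 2, with $\int T_i^{-1}\preceq M$. Put $\mathbf L=T_1+T_2-M^{-1}$, and let $b\succeq0$ be bounded and of type $i$.
\begin{enumerate}
\item $\mathbf L\succeq0$, and $\tau(b(\mathbf L+c)^{-1})\le\int\tr(bT_i^{-1})$ for every $c>0$.
\item Suppose $\int T_1^{-1}=\int T_2^{-1}=M$ and $\mathbf L$ is invertible. Put $\alpha_k=T_k^{-1}M^{-1}-I$. If there are $S_1,S_2\succ0$ with $\int\alpha_1^\top S_1\alpha_1\prec S_2$ and $\int\alpha_2^\top S_2\alpha_2\prec S_1$, then $\tau(b\mathbf L^{-1})=\int\tr(bT_i^{-1})$.
\end{enumerate}
\end{lem}

\begin{proof}
By symmetry take $i=1$. Each trace is a sum of quadratic forms at the columns of $b^{1/2}$, which lie in $\cH_1$.

Let $J_k$ project onto the vacuum and the words whose leftmost letter is not of type $k$. For $u$ in its range and $f$ of type $k$, we have $\langle u,fu\rangle=\langle u,(\int f)u\rangle$. Taking $u=M^{-1}J_kx$ in
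\begin{align*}
\langle x,T_kx\rangle\ge2\langle x,u\rangle-\langle u,T_k^{-1}u\rangle
\end{align*}
gives $T_k\succeq M^{-1}J_k$. The subspace $\cH_1$ reduces $T_1$ and $J_1$, and $J_1(I-\Pi_{\cH_1})=I-J_2$. Hence $T_1\succeq T_1\Pi_{\cH_1}+M^{-1}(I-J_2)$, and so $\mathbf L\succeq T_1\Pi_{\cH_1}$. This proves part 1.

For part 2, let $v\in\cH_1$ and define
\begin{align*}
x_0=T_1^{-1}v,\quad x_1=\alpha_2x_0,\quad x_2=\alpha_1x_1,\quad x_3=\alpha_2x_2,\quad\dots
\end{align*}
The $\alpha_k$ are centered, so $x_l$ lies in the range of $J_2$ for even $l$ and of $J_1$ for odd $l$. By hypothesis, the sequence $\langle x_0,S_1x_0\rangle,\langle x_1,S_2x_1\rangle,\langle x_2,S_1x_2\rangle,\dots$ decays geometrically. Thus $x=\sum x_l$ converges. Since $T_k(I+\alpha_k)=M^{-1}$,
\begin{align*}
T_1x=v+M^{-1}\sum_{l\text{ odd}}x_l,\qquad T_2x=M^{-1}\sum_{l\text{ even}}x_l.
\end{align*}
Therefore $\mathbf Lx=v$. As $x_l\perp\cH_1$ for $l\ge1$, we get $\langle v,\mathbf L^{-1}v\rangle=\langle v,T_1^{-1}v\rangle$.
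\end{proof}

\begin{lem}
\label{lem-matrix}
\begin{enumerate}
\item For continuous $b$ and $\phi$, $n^{-1}\tr(b(K)\phi(\bH))\to\tau(b\,\phi(h+g-I))$ in probability. The same holds with $b(D)$ in place of $b(K)$.
\item Let $T_1,T_2,M$ be as in Lemma \ref{lem-free}, of size at most $r$, with $T_1,T_2$ continuous and positive definite everywhere. For each $\delta>0$, with probability tending to one, $T_1(K)+T_2(D)-M^{-1}$ has at most $2r^2$ eigenvalues below $-\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $V$, the law of $K$ is invariant under the orthogonal maps fixing $V$. An independent Haar matrix $U$ factors as $U_1U_2$, where $U_2$ fixes $V$ and $U_1$ is the identity on a subspace of codimension at most $2r$. Hence $K$ can be coupled with $K'=U_1KU_1^\top$, whose eigenvectors are Haar distributed and independent of its eigenvalues. The quadratic forms of $T_1(K)$ and $T_1(K')$ agree on a subspace of codimension at most $2r^2$, and likewise for any other function. Part 1 now follows from (R1) and (R2).

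For part 2, it suffices to show that there is no eigenvalue below $-\delta$ when $K$ is replaced by $K'$. Partition the domain of $T_k$ into finitely many small cells with null boundaries. Order the $n$ eigenvalues, or the $n$ design points, cell by cell. The limiting proportions divide $[0,1]$ into intervals. On each interval take a constant matrix slightly below $T_k$ on the corresponding cell. Near the endpoints, lower it continuously to a small positive multiple of $I$.

This gives continuous $\tilde T_k\succ0$ on $[0,1]$ with $\int_0^1\tilde T_k^{-1}\preceq M+\delta'I$, for any prescribed $\delta'>0$. With probability tending to one, the $j$th value of $T_k$ dominates $\tilde T_k(u)$ for all $j$ and all $u$ within a fixed small distance of $j/n$.

The two eigenbases may be realized as those of independent GOE matrices $W_1,W_2$. If $F$ is the semicircle distribution function, then $F$ maps the $j$th eigenvalue of $W_k$ to $j/n+o(1)$, uniformly in $j$. Hence
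\begin{align*}
T_1(K')+T_2(D)\succeq\tilde T_1(F(W_1))+\tilde T_2(F(W_2))\succeq(M+\delta'I)^{-1}-o_P(1),
\end{align*}
by (R3) and part 1 of Lemma \ref{lem-free}, whose proof applies to any two probability measures.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}

For continuous $b\succeq0$ of type 1 or 2, put
\begin{align*}
\cE_1(b)=\int\tr[b(\Phi^{-1}+\Omega)^{-1}]\,d\mu,\qquad\cE_2(b)=\int\tr[b(\Psi^{-1}+\Lambda)^{-1}]\,d\sigma.
\end{align*}

\begin{lem}
\label{lem-cr}
Let $\bB\succeq0$ be observable and of bounded norm. If $\bB-b(K)$ has bounded rank, then $\langle V,\bB V\rangle\ge\cE_1(b)-o_P(1)$. If $\bB-b(D)$ has bounded rank, then $\langle V,\bB V\rangle\ge\cE_2(b)-o_P(1)$.
\end{lem}

\begin{proof}
Fix $0<\eta<1$ and $\ep<\eta/2$. Let $\bR=\phi(\bH)$, where $\phi(x)=1/\max(x+\eta,\eta/2)$. Then $\bR\bH\bR\preceq\bR$ and $\|\bR\|+\|\bH\bR\|\le C_\eta$. The quadratic form of $\bB$ at $V-\bR\bH V$ is nonnegative, so by Lemma \ref{lem-equi},
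\begin{align*}
\langle V,\bB V\rangle\ge2\langle\bH V,\bR\bB V\rangle-\langle\bH V,\bR\bB\bR\bH V\rangle\ge n^{-1}\tr(\bB\bR)-\mathrm{err},
\end{align*}
where $\|\mathrm{err}\|_{L^2}\le C_\eta(\ep+\|h-h_*\|_\nu)+o(1)$. By Lemma \ref{lem-matrix}, the trace converges to $\tau(b\,\phi(h+g-I))$. As $h\to h_*$ the operators converge strongly, so this tends to $\tau(b\,\phi(H_\ep))$, where $H_\ep=\Phi^{-1}+g-I$.

Let $F_2^\ep$ be $F_2$ with $\Psi+\ep I$ in place of $\Psi$. Formula \eqref{var} holds for it, with first term $-\ep|v|^2$. Monotone iteration gives a solution of
\begin{align*}
\Lambda'=F_1(\Omega')+\eta I,\qquad\Omega'=F_2^\ep(\Lambda')+\eta I,
\end{align*}
which is positive definite and bounded uniformly in $\eta$ and $\ep$. Put
\begin{align*}
T_1=\Phi^{-1}+\Omega',\qquad T_2=g+\Lambda',\qquad M^{-1}=(1-\eta)I+\Omega'+\Lambda'.
\end{align*}
Then $\int T_1^{-1}=\int T_2^{-1}=M$ and $\mathbf L=H_\ep+\eta$. The same construction with $\eta/2$, and part 1 of Lemma \ref{lem-free}, give $H_\ep\succeq-\eta/2$. Hence $\phi(H_\ep)=\mathbf L^{-1}$.

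The minimizer in \eqref{var} is $u=v+\alpha_kv$, so
\begin{align*}
\int\alpha_1^\top\Omega'\alpha_1\preceq\Lambda'-\eta I,\qquad\int\alpha_2^\top\Lambda'\alpha_2\preceq\Omega'-(\eta-\ep)I.
\end{align*}
Part 2 of Lemma \ref{lem-free} now gives $\tau(b\,\phi(H_\ep))=\int\tr(bT_i^{-1})$. Let $\ep\to0$ and then $\eta\to0$. Every limit point of $(\Omega',\Lambda')$ solves \eqref{fixed}, and so is dominated by $(\Omega,\Lambda)$. The lower limit of the integral is therefore at least $\cE_i(b)$.
\end{proof}

To prove part 1 of the theorem, fix $v\in\R^r$ and a continuous $f$. Define $\bF x=Z(f(K)x)v$, so that $\bF^*\bF=b(K)$ with $b=\lambda fvv^\top f^\top$. Lemma \ref{lem-cr} with $\bB=\bF^*(I-\Pi_\A)\bF$ gives
\begin{align*}
|\Pi_\A\bF V|^2=|\bF V|^2-\langle V,\bB V\rangle\le v^\top\Big(\int\lambda f^\top d\hat\nu\,f\Big)v+o_P(1).
\end{align*}
By Corollary \ref{cor-key}, $|\Pi_\A(Lv-\bF V)|\le C\|f-w\|_{\lambda\nu}+o_P(1)$. Letting $f\to w$ proves the first inequality. For the second, use $\bF x=\diag(\sqrt{t_j})xv$ and $b=t\,vv^\top$ in the same way.

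For part 2, let $\A$ and $\B$ be spanned by the top $k$ left and right singular vectors of $\hat X$. The rest of $\hat X$ has operator norm at most $|\hat X|/\sqrt k$. With $\|\cdot\|_*$ the nuclear norm, it follows that
\begin{align*}
\langle\hat X,X\rangle\le|\hat X|\,\Delta,\qquad\Delta=|\Pi_\A X\Pi_\B|+\|X\|_*/\sqrt k,
\end{align*}
and hence $|\hat X-X|^2\ge|X|^2-\Delta^2$. We have $|X|^2\to\tr(\Theta\Gamma)$, and part 1 gives $|\Pi_\A X\Pi_\B|^2\le\tr(BQ)+o_P(1)$. Letting $k\to\infty$ proves \eqref{amse}. The same argument applied to $\Sigma_x=L\Gamma L^\top+o(1)$ proves \eqref{covloss}. \qed

\section{Proof of Theorem \ref{thm-upper}}
\label{app-upper}

Deleting $o(n)$ observations preserves the assumptions and all limits. In Sections \ref{sec-low}--\ref{sec-lin}, the matrices $Z$ and $V$ refer to the observations outside $\mathcal I$. Each conclusion also holds after deleting any further index $j=j_n$, and hence holds uniformly in $j$. If $R=\{0\}$, then $B=Q=0$ and only Section \ref{sec-wiener} is needed.

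\subsection{The recoverable part of $V$}
\label{sec-low}

Take $h$ block diagonal for $R\oplus R^\perp$, so that $\bH=\bH_R\oplus\bH_{R^\perp}$ and $V=V_R\oplus V_{R^\perp}$. Fix $0<a<1$. On $R$, put
\begin{align*}
M^{-1}=I+a(\Omega+\Lambda),\qquad T_1=h+a\Omega-2cI,\qquad T_2=g+a\Lambda+cI.
\end{align*}
By Lemma \ref{lem-fixed}, $\int(\Phi^{-1}+a\Omega)^{-1}d\mu\prec M$ and $\int(\Psi^{-1}+a\Lambda)^{-1}d\sigma\preceq M$. So we can fix a small $c\in(0,1-a)$ such that $T_i\succ0$ and $\int T_i^{-1}\preceq M$ for all small $\ep$ and all $h$ close to $h_*$. Since
\begin{align*}
\bH_R=T_1(K)+T_2(D)-M^{-1}+c,
\end{align*}
Lemma \ref{lem-matrix} shows that $\bH_R$ has at most $2r^2$ eigenvalues below $3c/4$, with probability tending to one.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-2,c/4]$, and supported in $(-3,c/2)$. Define
\begin{align*}
x=\chi(\bH_R)V_R\oplus0.
\end{align*}
Then $V_R-x=\phi(\bH_R)\bH_RV_R$, where $\phi(\lambda)=(1-\chi(\lambda))/\lambda$. Let $b\succeq0$ be continuous of type $i$, let $\bB$ be $b(K)$ or $b(D)$ accordingly, and expand $\langle V-x,\bB(V-x)\rangle$ in blocks.

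By Lemma \ref{lem-equi}, up to $L^2$ errors $C_{b,c}(\ep+\|h-h_*\|_\nu)+o(1)$, the cross term vanishes and the $R$ block equals $n^{-1}\tr[\bB_R((1-\chi)\phi)(\bH_R)]$. By Lemmas \ref{lem-matrix} and \ref{lem-free}, this converges to
\begin{align*}
\tau(b_R(\mathbf L+c)^{-1})\le\int\tr(b_RT_i^{-1}).
\end{align*}
The $R^\perp$ block converges to the $R^\perp$ part of $\cE_i(b)$, since $\Omega$, $\Lambda$ and $\hat\nu$ vanish there.

Given $b$ and $\delta>0$, we can therefore choose $a$ near $1$, and then $\ep$ and $h$, so that
\begin{align}
\label{thermal}
\langle V-x,\bB(V-x)\rangle\le\cE_i(b)+\mathrm{err},\qquad\limsup\E|\mathrm{err}|\le\delta.
\end{align}

\subsection{The search subspace}
\label{sec-search}

Gaussian concentration gives $\max_j|\hat t_j/t_j-1|=O_P(n^{-1/3})$. The inputs of Algorithm \ref{alg-sub} thus differ from $Z$ and the $D_a$ by $o_P(1)$ in operator norm. Since $J\to\infty$, its list contains an operator $\hat\bH$ with $\|\hat\bH-\bH_R\|=o_P(1)$. With probability tending to one, $\chi(\hat\bH)V_R$ is a combination of the $2r^2$ lowest eigenvectors of $\hat\bH$, and it differs from $x$ by $o_P(1)$. Polynomial approximation now gives the following.

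\begin{quote}
($*$) If $W$ is a fixed product of continuous scalar functions of $K$ and of the design, then the columns of $ZWx$ are within $o_P(1)$ of the output of Algorithm \ref{alg-sub}.
\end{quote}

Let $\bF x=Z(f(K)x)v$ as before. By ($*$) and Corollary \ref{cor-key},
\begin{align*}
|\Pi_0Lv|^2&\ge2\langle\bF x,Lv\rangle-|\bF x|^2-o_P(1)\\
&\ge|\bF V|^2-|\bF(V-x)|^2-2|v|\,|\bF x|\,\|f-w\|_{\lambda\nu}-o_P(1).
\end{align*}
Apply \eqref{thermal} with $b=\lambda fvv^\top f^\top$. This also bounds $|\bF x|\le|\bF V|+|\bF(V-x)|$ uniformly for $f$ near $w$. Letting $\delta\to0$ and $f\to w$, we conclude that, uniformly in $j$,
\begin{align}
\label{left}
L^\top\Pi_jL\succeq B-o_P(1).
\end{align}

\subsection{Linearization in one observation}
\label{sec-lin}

Let $x_j\in\R^r$ be the $j$th row of $x$.

\begin{lem}
\label{lem-lin}
For every $\delta>0$ there are $p$-by-$r$ matrices $U_j$, independent of $(z_j,\ep_j)$, with $\Pi_jU_j=U_j$ and $\limsup\sum_j\E|x_j-U_j^\top Z_j|^2\le C\delta$. The constant $C$ does not depend on $\delta$.
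\end{lem}

\begin{proof}
We work on the $R$ block and drop the subscript. Let $Z^{(j)}$ and $V^{(j)}$ be $Z$ and $V$ with the $j$th column and row, respectively, set to zero. Define $K^{(j)}$, $\bH^{(j)}$ and $x^{(j)}=\chi(\bH^{(j)})V^{(j)}$ from them. With $e_j$ the $j$th coordinate vector,
\begin{align}
\label{loo}
K=K^{(j)}+e_jZ_j^\top Z^{(j)}+Z^{(j)\top}Z_je_j^\top+|Z_j|^2e_je_j^\top.
\end{align}
Suppose $u$ is bounded, independent of $Z_j$, and zero in row $j$. Then $(K-K^{(j)})u=e_jZ_j^\top Z^{(j)}u$ is $O(n^{-1/2})$ in $L^4$. Since $h$ is a polynomial, telescoping gives the same bound for $(\bH-\bH^{(j)})u$. We insert this into Duhamel's formula,
\begin{align*}
e^{i\theta\bH}-e^{i\theta\bH^{(j)}}=i\int_0^\theta e^{i(\theta-\theta')\bH}(\bH-\bH^{(j)})e^{i\theta'\bH^{(j)}}d\theta',
\end{align*}
and integrate against the Fourier transform of $\chi$. This shows that $x-x^{(j)}$ is $O(n^{-1/2})$ in $L^4$.

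Choose a polynomial $q$ that, on a fixed interval containing the spectrum of $\bH$, is bounded by $2$, within $\delta$ of $1$ below $c/2$, and within $\delta$ of $0$ above $3c/4$. Then $|x-q(\bH)x|\le\delta|V|$ and $n^{-1}\E\tr q(\bH)^2\le r\delta^2+o(1)$. By Cauchy--Schwarz,
\begin{align*}
\sum_j\E\big|e_j^\top q(\bH)(x-x^{(j)})\big|^2\le\frac Cn\sum_j\big(\E\|e_j^\top q(\bH)\|^4\big)^{1/2}\le C\delta+o(1).
\end{align*}
So we may replace $x_j$ by the $j$th row of $q(\bH)x^{(j)}$.

Apply a word in $K$ and the entries of $g(D)$ to a column of $x^{(j)}$. We claim that the result has the form
\begin{align*}
u+\sum_k(Z_j^\top Z^{(j)}u_k)\,(c_ke_j+M_kZ_j)+O_{L^2}(1/n).
\end{align*}
Here the sum has boundedly many terms, and $u$ and the $u_k$ are words in $K^{(j)}$ and the entries of $g(D)$ applied to that column. The scalars $c_k$ and matrices $M_k$ are bounded and independent of $(z_j,\ep_j)$, and $e_j^\top M_k=0$. The claim follows by induction from \eqref{loo}, because the quadratic forms $|Z_j|^2$ and $Z_j^\top Z^{(j)}M_kZ_j$ differ from their conditional means by $O(n^{-1/2})$ in all moments.

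The $j$th row of $q(\bH)x^{(j)}$ is therefore $Z_j^\top\tilde U_j+O_{L^2}(1/n)$, where the columns of $\tilde U_j$ are bounded combinations of the $Z^{(j)}u_k$. By ($*$) for the data without $j$, $\E|(I-\Pi_j)\tilde U_j|^2\to0$ uniformly in $j$. Since $Z_j$ is independent of this matrix and has covariance $O(1/n)$, we may take $U_j=\Pi_j\tilde U_j$.
\end{proof}

\subsection{The Wiener filter}
\label{sec-wiener}

We have $\E Y_iY_i^\top/t_i=\Sigma+L\Psi(s_i)L^\top$. The projections $\Pi_j$ have rank at most $\log n$ and are independent of the observations in $\mathcal I$. By Assumption \ref{as-het}, the normalized design Gram matrix of the regression has a nonsingular limit. Bernstein's inequality, a union bound, and the accuracy of $\hat t_i$ and $\hat s_i$ show that
\begin{align*}
\hat N_j=\Pi_j\Sigma\Pi_j+O_P(n^{-1/5}),\qquad\hat C_j(s)=\Pi_jL\Psi(s)L^\top\Pi_j+O_P(n^{-1/5}),
\end{align*}
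in Frobenius norm, uniformly in $j$ and in bounded $s$.

It follows that $\hat\Sigma_x=\Pi_0\Sigma_x\Pi_0+o_P(1)$. Its loss is $|\Sigma_x|^2-|\Pi_0\Sigma_x\Pi_0|^2+o_P(1)$, and \eqref{left} and \eqref{covloss} give the second claim of the theorem.

It also follows that $|\hat X-X^\circ|=o_P(1)$, where $X^\circ=[X_1^\circ,\dots,X_n^\circ]/\sqrt n$, $X_j^\circ=0$ for $j\in\mathcal I$, and otherwise
\begin{align*}
X_j^\circ=\sqrt{t_j}\,\Pi_jL\bar z_j,\qquad\bar z_j=\E\big[z_j\mid\Pi_jY_j,\ (z_i,\ep_i)_{i\ne j},\ O,\ \mathcal I\big].
\end{align*}
The indices in $\mathcal I$ contribute $o(1)$ to the expected loss. By orthogonality and \eqref{left},
\begin{align*}
\E|X|^2-\E|X^\circ-X|^2&=\frac1n\sum_jt_j\,\E[\bar z_j^\top L^\top\Pi_jL\bar z_j]\\
&\ge\tr(B\Gamma)-\frac1n\sum_jt_j\,\E|B^{1/2}(z_j-\bar z_j)|^2-o(1).
\end{align*}
The conditional mean $\bar z_j$ predicts $z_j$ at least as well as $\sqrt n\,U_j^\top Z_j$ does. By Lemma \ref{lem-lin} and \eqref{thermal} with $b=tB$, the upper limit of the last average is at most $\cE_2(tB)=\tr B(\Gamma-Q)$. Hence
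\begin{align*}
\limsup\E|X^\circ-X|^2\le\tr(\Theta\Gamma)-\tr(BQ).
\end{align*}
By \eqref{amse} applied to $\hat X$, the nonnegative variable $|X^\circ-X|^2$ is also at least this constant minus $o_P(1)$. It therefore converges to the constant in probability, and so does $|\hat X-X|^2$. \qed

\section{Proofs from Section \ref{sec-pca}}
\label{app-pca}

\subsection{Proof of Theorem \ref{thm-pca}}

The squared cosines are the eigenvalues of $(L^\top L)^{-1}L^\top\Pi_{\hat\U}L$, so the upper bound follows from Theorem \ref{thm-lower}. For Algorithm \ref{alg-main} we have $\hat\Sigma_x=\Pi_0L\Gamma L^\top\Pi_0+o_P(1)$ with $\Gamma\succ0$. The columns of $\Pi_0L$ are thus within $o_P(1)$ of $\hat\U$. For $v\in\R^r$,
\begin{align*}
|\Pi_{\hat\U}Lv|^2\ge2\langle\Pi_0Lv,Lv\rangle-|\Pi_0Lv|^2-o_P(1)=|\Pi_0Lv|^2-o_P(1),
\end{align*}
and \eqref{left} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor-threshold}}

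If $\Lambda=0$, then $B=Q=0$ by Lemma \ref{lem-fixed}. If $\Lambda>0$, then $Q>0$ and $\Omega>0$, so $\hat\nu$ and $\nu$ have the same null sets. Since $\kappa$ has total mass $\Theta$, the function $w$ is nonzero, and $B>0$.

The number $\Lambda$ is the largest fixed point of the bounded concave function $F=F_1\circ F_2$. If $\nu$ has a singular part, then $F(0)>0$ and $\Lambda>0$. Otherwise $F(0)=0$, and differentiation gives $F'(0+)=\chi^2(\nu\|\mu)\Var_\sigma(\Psi)$, possibly infinite. If this exceeds $1$, there is a positive fixed point. Conversely, if $\Lambda>0$, then Lemma \ref{lem-fixed} gives $F(\Lambda/2)\ge F_1(\Omega/2)>\Lambda/2$, so $F'(0+)>1$.

By Cauchy--Schwarz, $\chi^2(\nu\|\mu)\ge(\int f\,d(\nu-\mu))^2/\Var_\mu(f)$. The first bound in \eqref{chibounds} is the case $f(\lambda)=\lambda$, by \eqref{moment} and $\Var_\mu(\lambda)=\gamma\int x^2d\pi$. The second is the case $f=\mathbf 1_{\{0\}}$. Indeed $\mu(\{0\})=1-\gamma$, and letting $z\to0$ in \eqref{mnu} gives $\nu(\{0\})=(1-\gamma)/(1+\Theta^{\mathrm w})$. \qed

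\end{document}
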